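# A Short Proof of the Predicate Pruning Theorem for Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simpler proof of Ng and Lloyd's pruning theorem for structural regression trees. The theorem says that every best refinement of a split cuts the sorted regression values in two, and that the error of such a refinement can be found in linear time. Our proof holds the two leaf labels fixed and moves a single example. It also shows that a best refinement never separates equal values, except in one trivial case.

## 1 Introduction

This paper concerns a bound used by regression-tree learners when they search for a predicate with which to split a node. Strengthening a predicate can only shrink the set of examples that satisfy it. If no subset of that set gives a good enough split, then all the strengthenings can be discarded together.

There are exponentially many such subsets. The main result of Ng and Lloyd [7, Propositions 17–19] is that only the prefixes and suffixes in order of regression value matter, and that these can all be evaluated in linear time.

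We prove the whole of this result from the definitions. The idea is borrowed from least-squares quantization [6], [4]: at an optimum, an example that is free to move sits with the nearer label, and it cannot be tied between two distinct labels. The midpoint of the labels is then the required cut.

Section 2 states the theorem and Section 3 proves it. Section 4 compares the proof with earlier arguments and says what is taken from them.

## 2 Refinements and Their Errors

An *example* is a pair $(x,y)$, where $x$ is an individual and $y\in\mathbb R$ is its *value*. All sets of examples are finite. Different examples may have the same value.

**Definition 1.** The *error* of a set $\mathcal F$ of examples is
$$E_{\mathcal F}=\min_{c\in\mathbb R}\sum_{(x,y)\in\mathcal F}(y-c)^2 .$$
A number $c$ that attains the minimum is a *best label* for $\mathcal F$.

The derivative vanishes at a minimum, so every best label $c$ satisfies
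$$\sum_{(x,y)\in\mathcal F}(y-c)=0. \tag{1}$$
This includes the empty set, for which every number is a best label.

From now on, $\mathcal P=(\mathcal E_1,\mathcal E_2)$ is a partition of a set $\mathcal E$ of examples. Either side may be empty. In the application, $\mathcal E_1$ holds the examples that satisfy the current predicate.

**Definition 2.** A *refinement* of $\mathcal P$ is a partition $(\mathcal A,\mathcal E\setminus\mathcal A)$ with $\mathcal A\subseteq\mathcal E_1$. Its error is
$$Q(\mathcal A)=E_{\mathcal A}+E_{\mathcal E\setminus\mathcal A}.$$
The least such error is the *regression refinement bound* $C_{\mathcal P}$. A refinement that attains it is *minimizing*.

**Definition 3.** List $\mathcal E_1$ in non-decreasing order of value, breaking ties in any fixed way. A refinement is a *cut* if $\mathcal A$ is a prefix or a suffix of this list. The empty list and the whole list are both allowed.

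The result to be proved is the following. Its three parts correspond to Propositions 17, 18 and 19 of [7].

**Theorem 4 ([7]).**

1. *In every minimizing refinement $(\mathcal A,\mathcal E\setminus\mathcal A)$, either each value in $\mathcal A$ is at most each value in $\mathcal E_1\setminus\mathcal A$, or each value in $\mathcal A$ is at least each value in $\mathcal E_1\setminus\mathcal A$.*
2. *The least error of a cut is $C_{\mathcal P}$.*
3. *If $\mathcal E_1$ is given in sorted order, then $O(|\mathcal E|)$ arithmetic operations and comparisons suffice to compute $C_{\mathcal P}$.*

## 3 A Proof of the Pruning Result

We first locate the minimizing refinements, then evaluate the cuts, and close with two examples.

Treat the two labels as variables, and put
$$L(\mathcal A,a,b)=\sum_{(x,y)\in\mathcal A}(y-a)^2+\sum_{(x,y)\in\mathcal E\setminus\mathcal A}(y-b)^2 .$$
By Definitions 1 and 2, $C_{\mathcal P}$ is the minimum of $L$ over all $\mathcal A\subseteq\mathcal E_1$ and all real $a,b$. At any triple attaining this minimum, $a$ is a best label for $\mathcal A$, since otherwise changing $a$ would lower $L$.

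**Proposition 5.** *Suppose $\mathcal E_1$ contains two different values. Then, for every minimizing refinement $(\mathcal A,\mathcal E\setminus\mathcal A)$, there is a number $t$ such that $\mathcal A$ is*
$$\{(x,y)\in\mathcal E_1: y<t\}\quad\text{or}\quad\{(x,y)\in\mathcal E_1: y>t\}.$$

*Proof.* Let $a$ and $b$ be best labels for the two sides, so that $(\mathcal A,a,b)$ minimizes $L$. No example in $\mathcal E_1$ is strictly nearer to the other side's label than to its own, because moving it across would lower $L$.

Suppose some $(x,y)\in\mathcal E_1$ is equidistant from $a$ and $b$. Moving it across leaves $L$ minimal, so $a$ is a best label for the first side both with and without this example. Subtracting the two instances of (1) gives $y=a$, and equidistance then gives $b=a$. But now every example in $\mathcal E_1$ is equidistant, so by the same argument every one has value $a$. This contradicts the hypothesis.

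Hence $a\ne b$, and $\mathcal A$ consists of exactly those examples in $\mathcal E_1$ that are strictly nearer to $a$ than to $b$. Take $t=(a+b)/2$. □

*Proof of Theorem 4.* If $\mathcal E_1$ contains two different values, Proposition 5 shows that every minimizing refinement is a cut, which gives parts 1 and 2. Otherwise part 1 is trivial, and part 2 holds because replacing $\mathcal A$ by the prefix of the same size leaves the values on both sides unchanged.

For part 3, a set $\mathcal F$ of $k$ examples whose values sum to $s$ has
$$E_{\mathcal F}=\sum_{(x,y)\in\mathcal F}y^2-\frac{s^2}{k}, \tag{2}$$
where a fraction with denominator zero is read as zero. Indeed, for $k>0$, (1) gives $c=s/k$, and we expand the square. Let $N=|\mathcal E|$, and let $T$ and $U$ be the sums of $y$ and of $y^2$ over $\mathcal E$. By (2), a refinement whose first side has size $k$ and sum $s$ has error
$$q(k,s)=U-\frac{s^2}{k}-\frac{(T-s)^2}{N-k}.$$
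One pass over $\mathcal E$ gives $N$, $T$ and $U$. Running sums from the two ends of $\mathcal E_1$ then give the error of each cut in constant time, as in Figure 1. □

```
function CutBound(P) returns C_P;
input: P = (E1, E2), where E1 has values y[1] <= ... <= y[m];

compute N, T and U;
low := 0;  high := 0;  best := q(0, 0);
for k := 1 to m do
    low  := low + y[k];
    high := high + y[m + 1 - k];
    best := min{best, q(k, low), q(k, high)};
return best;
```

**Fig. 1.** Evaluating all cuts in linear time

This also verifies the two procedures in [7, Figures 2 and 3]. Both minimize over exactly the cuts. The second does so using the formula $q$, since its constant $K=E_{\mathcal E}+T^2/N$ equals $U$ by (2).

Proposition 5 says more than part 1 of the theorem, because it keeps examples of $\mathcal E_1$ with equal values on the same side. Its hypothesis is needed for this.

**Example 6.** Let $\mathcal E_1$ have values $1,1$ and let $\mathcal E_2$ have values $0,2$. Every refinement has error $2$. In particular, a refinement that separates the two examples of $\mathcal E_1$ is minimizing. ◀

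The proof never moves an example of $\mathcal E_2$, and these examples need not respect the threshold.

**Example 7.** Let $\mathcal E_1$ have values $0,2,8$ and let $\mathcal E_2$ have values $1,9$. Then $N=5$, $T=20$ and $U=150$, and the cuts have the following errors.

| Values in $\mathcal A$ | none | 0 | 0, 2 | 0, 2, 8 | 2, 8 | 8 |
|---|---|---|---|---|---|---|
| $Q(\mathcal A)$ | 70 | 50 | 40 | 200/3 | 200/3 | 50 |

So $C_{\mathcal P}=40$, with labels $a=1$, $b=6$ and threshold $t=3.5$. The value $1$ stays on the second side, although it lies between the two values on the first. ◀

Finally, the proof applies equally when each squared deviation carries a positive weight $w$. The subtraction in Proposition 5 then gives $w(y-a)=0$, and sizes and sums become total weights and weighted sums. If all values in $\mathcal E_1$ are equal, we send all of $\mathcal E_1$ to a nearest label, which gives a minimizing cut.

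## 4 Related Work and Conclusion

We know of two earlier routes to the bound. The first is the exchange argument of Ng and Lloyd [7]. They assume that the values on the two sides interleave and distinguish two cases by the order of the means. In each case they choose an extreme example from either side, compute the effect of swapping the pair, and relabel to obtain a strict improvement. Proposition 5 needs no choice of a pair, no cases on the order of the means and no computation of a change in error. Equation (2) also replaces their eight-step rewriting of the error.

The second route, the shortest previously known to us, fixes the size of the subset. It was developed for subgroup discovery by Lemmerich, Atzmueller and Puppe [5], and Boley et al. [1, §3.1] give a concise general account. Shirakawa et al. [9] also obtain an ordering bound for squared error, for trees with subgraph predicates. To prove Theorem 4 by fixing the size, one derives $q(k,s)$, observes that it is strictly concave in $s$ for $0<k<N$, deduces that a minimizer has extreme sum among the subsets of its size, and identifies the subsets of extreme sum.

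Our proof has no concavity step and no auxiliary optimization for each size. It finds the cut from (1) alone, and uses the formula for $q$ only for the running time. Since the fixed-size argument is itself short, the saving is more in ingredients than in lines. The conclusion is also stronger: comparing subsets of one size, whether by exchange or by concavity, does not show that equal values stay together.

The principles behind Proposition 5 are classical, and we claim no novelty for them. The nearest-label and mean conditions are those of S. P. Lloyd [6]. Moving a tied point and watching a mean shift is the usual argument for the zero-probability boundary condition in vector quantization [4]. Chou [2] proves a nearest-neighbour condition for optimal splits on unordered attributes in decision trees. Fisher [3] shows that optimal least-squares groups on a line are contiguous, and Nielsen and Nock [8] derive contiguity from the shape of nearest-centre cells and evaluate errors by cumulative sums.

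Those results let every point choose its group. They therefore do not apply as stated when $\mathcal E_2$ is confined to one side, and Example 7 shows that contiguity of the whole partition then fails. The contribution here is the observation that the classical argument needs only the moved example to be free. With that observation it proves the pruning theorem in full, with no separate treatment of empty sides or coinciding labels. We have not seen it used for this bound before.
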